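\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\CF}{\operatorname{CF}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\NAE}{\operatorname{NAE}}
\newcommand{\NC}{\textnormal{\textsc{Noncontextual}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbf B}
\newcommand{\X}{\mathbf X}
\newcommand{\W}{\mathbf W}
\newcommand{\Spec}{\mathcal S}
\newcommand{\Poly}{\mathcal P}
\newcommand{\fst}{\mathsf{first}}
\newcommand{\sme}{\mathsf{same}}
\newcommand{\nxt}{\mathsf{next}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
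\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction with a Hidden Gate:\\
Uncomputable Complexity Thresholds and Undecidable Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katende's gate mixes a hard constraint table with a free one and records the
chosen branch. Hardness of deciding noncontextuality then survives at every
mixing weight in $(0,1)$. We ask where the complexity can change when two sets
of tables are mixed and the branch is not recorded.

The change can occur at an uncomputable number. We construct one finite
many-sorted relational structure, all of whose instances are satisfiable, with
probability tables of which just one depends, affinely, on a weight
$\vartheta\in[0,1]$. For fixed rational $\vartheta$, deciding $\CF=0$ takes
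polynomial time if $\vartheta>\Omega$ and is NP-complete if
$\vartheta<\Omega$, where $\Omega$ is Chaitin's constant. In the second case it
is NP-hard to distinguish $\NCF=1$ from $\NCF<1-\delta$ for some
$\delta=\delta(\vartheta)>0$. More generally, every effectively closed convex
subset of $[0,1]^d$ separates the easy from the hard members of some affine
family. Thus, unless $\mathsf P=\mathsf{NP}$, no algorithm recognizes the
templates for which noncontextuality is tractable.

The main step associates a template with each finite list of prescribed
rational marginals of a random array. The template is easy if an infinite
exchangeable array has those marginals, and is NP-hard with a constant gap
otherwise.
\end{abstract}

\section{Introduction}

A family of local probability tables is noncontextual when a single global
distribution reproduces all of them. Equivalently, its contextual fraction
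$\CF=1-\NCF$ vanishes \cite{ABM}. Testing this is NP-complete when the tables
belong to the input \cite{Pitowsky}. Katende \cite{Katende} proved that it
remains so for the fixed uniform $\NAE_3$ table, even on satisfiable instances.
He also introduced a gate which selects a free branch with probability
$\vartheta$ and a constrained branch otherwise. Two shared variables display
the selection, and \cite[Theorem~6.1]{Katende} gives
\[
\CF(\widehat e^{\,\vartheta})=(1-\vartheta)\CF(e).
\]
So the weight rescales the contextual fraction without affecting the question
whether it is zero. Gated three-colouring, for example, is hard at every
rational $\vartheta\in(0,1)$.

Now hide the gate. That is, take two balanced realizations $\mu^0,\mu^1$ of one
relational structure and use the tables
$\vartheta\mu^1+(1-\vartheta)\mu^0$. The branches now share their local
events, and the complexity may depend on $\vartheta$. \emph{At which weights
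can it change?} For each single instance, the noncontextual weights form a
possibly empty interval with rational endpoints, so one might expect a rational
or algebraic threshold. We show that every number in $(0,1)$ which can be
computably approximated from below is such a threshold.

\subsection{Theorem-level contributions}

All complexity statements concern the test $\CF=0$ for a fixed finite
many-sorted template with rational tables.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.7em]
\item \textbf{Prescribed tractable regions.}
For every effectively closed convex $K\subseteq[0,1]^d$ we construct an affine
family of templates with fixed supports and fixed one-variable marginals. Its
problem is in $\mathsf P$ at rational points of $K$ and is NP-complete at all
other rational points of the cube (Theorem~\ref{thm:main}).

\item \textbf{No effective classification.}
A one-parameter family can change complexity at Chaitin's constant. If
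$\mathsf P\ne\mathsf{NP}$, tractability is therefore undecidable, already along
one line segment of tables (Corollaries~\ref{cor:threshold}
and~\ref{cor:undecidable}).

\item \textbf{Hardness from the absence of an infinite model.}
For the templates of Definition~\ref{def:template}, the existence of an
exchangeable array gives a connected-components algorithm. Its nonexistence,
whatever the reason, gives constant-gap NP-hardness
(Theorem~\ref{thm:transfer}). This is the main technical result.
\end{enumerate}

\subsection{Earlier work and borrowed tools}

The dichotomies for finite-domain CSPs \cite{Bulatov,Zhuk} and finite-valued
CSPs \cite{TZ} have decidable criteria; see also \cite{CL}. For binary
languages with a common marginal, the support test $\CF<1$ inherits the CSP
criterion \cite{Gain}. Our results show that the opposite endpoint $\CF=0$
behaves differently on general templates.

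Larrauri \cite{Larrauri} used tilings to show that one cannot decide whether
certain relaxations solve a given promise CSP. That is a statement about
particular algorithms, whereas we need NP-hardness whenever the tiling fails.
Undecidability of tractability itself was recently obtained for planar counting
problems \cite{Planar}. Purcell, Li, and Cubitt \cite{PLC} placed a
spectral-gap transition of a lattice Hamiltonian at $\Omega$. Like them, we use
a machine which reads the parameter and halts when it is too small. We know of
no earlier undecidability theorem for the complexity of fixed-table
noncontextuality.

The encoding in Section~\ref{sec:regions} adapts established ideas.
Chazottes, Gambaudo, Hochman, and Ugalde \cite{CGHU} realized effective convex
sets through marginals of shift-invariant measures. Hatami and Norine \cite{HN}
proved undecidability for inequalities between graph densities. Forcing classes
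of dyadic sizes, and storing a sequence in a density, are techniques from
finitely forcible graphons \cite{CKM}. We conceal the tiling by a random
permutation of three colours, as in the zero-knowledge proof of \cite{GMW} and
in \cite[Lemma~7.4]{Katende}.

The hardness proof is a long-code reduction \cite{BGS}. It extracts structure
from the bottom eigenspace of a product-like operator, as in \cite{ADFS}.
Braverman, Khot, Lifshitz, and Minzer \cite{BKLM} developed the analysis of
such operators on multislices and used it for perfect-completeness hardness
under the Rich 2-to-1 Games Conjecture. We prove directly the one spectral
estimate that we need.

\subsection{Where \texorpdfstring{$\mathsf P\ne\mathsf{NP}$}{P != NP} is used}

The algorithms and reductions are unconditional. The assumption
$\mathsf P\ne\mathsf{NP}$ serves only to conclude that the hard problems are
not also easy. Corollary~\ref{cor:undecidable} cannot do without it, since the
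test $\CF=0$ always lies in $\mathsf{NP}$.

\section{Array specifications and their templates}
\label{sec:framework}

A \emph{template} $\Gamma$ consists of a finite many-sorted relational
structure $\B$ and a rational balanced realization. Thus each relation $R$ has
a rational table $\mu_R$ with support $R^{\B}$, and every coordinate of sort
$s$ has the same full-support marginal $\pi_s$ on the domain $B_s$. Instances
have no isolated variables. By \cite[Proposition~2.3]{Katende},
$\NCF(e_{\X})$ is the largest total mass that can be put on homomorphisms
$\X\to\B$ so that the load on each $R$-constraint is at most $\mu_R$
entrywise.

A \emph{$\delta$-law} of $\X$ is a random homomorphism whose distribution on
each $R$-constraint is at most $\mu_R/(1-\delta)$. A \emph{global law} is a
$0$-law; it has distribution exactly $\mu_R$ on each $R$-constraint. For
$0\le\delta<1$, a $\delta$-law exists if and only if
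$\NCF(e_{\X})\ge1-\delta$. Write $\NC(\Gamma)$ for the problem of deciding
$\CF(e_{\X})=0$. It lies in $\mathsf{NP}$, because a basic feasible solution of
the marginal equations has polynomial support and bit length.

Put $L=\{0,1,2\}$ and $\N=\{1,2,\ldots\}$.

\begin{definition}[Specification]
Fix finitely many symbols $s$, with arities $d_s\ge1$. An \emph{atom} over a
set $I$ is an expression $s(i_1,\ldots,i_{d_s})$ with distinct points of $I$. A
\emph{pattern} $Q$ is a nonempty list of distinct atoms over some $[k_Q]$,
using every point, together with a rational joint law for $L$-values of these
atoms. A \emph{specification} $\Spec$ is a finite nonempty list of patterns in
which every symbol occurs, and in which all atoms with the same symbol have the
same marginal.

A \emph{model} of $\Spec$ is a random $L$-valued function on the atoms over
$\N$ which gives each pattern its law and is \emph{exchangeable}: its
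distribution is invariant under finite permutations of $\N$.
\end{definition}

\begin{definition}[The template $\Gamma(\Spec)$]
\label{def:template}
Let $r$ be eight times the largest number of atoms in a pattern, and put
$\rho=1/(8r3^r)$. A \emph{noisy copy} of a value in $L$ keeps the value with
probability $\rho$ and is otherwise uniform on $L$.

Each symbol $s$ becomes a sort with domain $B_s=\{0,1\}^{d_s}\times L$. We call
the two components the \emph{address} and the \emph{label}. Each pattern $Q$
becomes a relation with eight coordinates, or \emph{slots}, for each of its
atoms. Its table $\mu_Q$ is sampled as follows. Draw independent uniform bits
$a_1,\ldots,a_{k_Q}$ and, independently, atom values from the law of $Q$. Give
each slot of $s(i_1,\ldots,i_{d_s})$ the address
$(a_{i_1},\ldots,a_{i_{d_s}})$ and, as its label, an independent noisy copy of
the value of that atom.
\end{definition}

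These tables are balanced. Their supports impose equalities between address
bits and leave the labels free. In particular, the all-zero assignment
satisfies every instance, and the supports do not depend on the laws of the
patterns.

\begin{theorem}[Transfer theorem]
\label{thm:transfer}
Let $\Spec$ be a specification.
\begin{enumerate}[label=(\roman*)]
\item If $\Spec$ has a model, then $\NC(\Gamma(\Spec))$ is in $\mathsf P$.
\item Otherwise it is NP-complete, and for some $\delta>0$ it is NP-hard to
distinguish $\NCF=1$ from $\NCF<1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
A \emph{port} is a variable together with one of its address coordinates. For
each $Q$-constraint and each $i\in[k_Q]$, join all ports that carry the bit
$a_i$ in that constraint. Call the instance \emph{separated} if, in every
constraint, the variables are distinct and different points $i$ lie in
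different connected components of ports. This is checkable in polynomial time.

Under a global law, connected ports agree almost surely. Within a constraint,
the bits of two different points disagree with positive probability, and so do
the labels of two different slots. Hence a noncontextual instance is separated.

Conversely, number the components of a separated instance. The ports of a
variable lie in distinct components, so the variable determines an atom over
$\N$. Give the components independent uniform bits, sample the model
independently, and label each variable by an independent noisy copy of the
value of its atom. By exchangeability, every $Q$-constraint has law $\mu_Q$.
\end{proof}

Sections~\ref{sec:negative} and~\ref{sec:hardness} prove (ii). Throughout those
sections, $\Spec$ has no model.

\section{A negative eigenvalue from a missing model}
\label{sec:negative}

\subsection{Word instances}

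The \emph{type} of a word, or of a tuple of words of equal length, is its
distribution at a uniformly random position. Suppose that all $n\mu_Q$ are
integral. The instance $\W_n$ has as its variables of sort $s$ the words in
$B_s^n$ of type $\pi_s$. It has a $Q$-constraint on every tuple of type
$\mu_Q$. We use three elementary facts.

\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item Permuting the positions gives automorphisms of $\W_n$. Evaluation at a
uniformly random position is a global law invariant under them.
\item A tuple whose type is a marginal of $\mu_Q$ extends to a $Q$-constraint.
Every global law therefore gives the tuple that marginal, and every
homomorphism sends it into the support of that marginal.
\item Two tuples of the same type $p$ differ by a permutation of positions. An
invariant global law $F$ gives them the same distribution, denoted by $F[p]$.
\end{enumerate}

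For a pattern $Q$ with $2m$ slots, where $m=m_Q$, choose four slots of each atom
and call the chosen slots $1,\ldots,m$. Call the others $1^*,\ldots,m^*$, so
that $j$ and $j^*$ belong to the same atom. For $0\le j\le m$ put
\[
S_j=\{1,\ldots,m\}\cup\{(j+1)^*,\ldots,m^*\}.
\]
Let $\mu_Q^j$ be obtained from the marginal $\mu_Q|_{S_j}$ by replacing the
labels in slots $1,\ldots,j$ with fresh independent samples from their
marginals. For an invariant global law $F$ of $\W_N$, with $N$ sufficiently
divisible, consider the rational linear conditions
\begin{equation}
\label{eq:hybrid}
\mathrm H(Q,j):\qquad F[\mu_Q^j]=\mu_Q|_{S_j}.
\end{equation}
The condition $\mathrm H(Q,0)$ always holds.

\begin{lemma}[Inconsistency]
\label{lem:inconsistent}
For all sufficiently divisible $N$, no invariant global law of $\W_N$
satisfies $\mathrm H(Q,m_Q)$ for every $Q$.
\end{lemma}

\begin{proof}
Suppose otherwise, and fix a large $M$. For a suitable $N$ there are then such a
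law $F$ and words $x_{\alpha,c}$, indexed by atoms $\alpha$ over $[M]$ and by
$c\in[M]$, with the following joint type. The points of $[M]$ carry independent
uniform bits, which determine the addresses. All labels are independent of each
other and of these bits, with the marginals of their sorts.

Let $V_\alpha(a)$ be the fraction of indices $c$ for which $F(x_{\alpha,c})$ has
label $a$. By (W3), this random array is exchangeable over $[M]$. Let
$M\to\infty$ and pass to a subsequential limit in distribution. We obtain an
exchangeable array of probability vectors $V_\alpha$ on $L$.

Choose four distinct indices $c$ for each atom of $Q$. The resulting words have
type $\mu_Q^{m_Q}$. Their labels under $F$ are therefore distributed as four
noisy copies of each coordinate of a sample $h^Q$ from the law of $Q$. Repeated
indices contribute a vanishing fraction as $M\to\infty$. Put
$\beta=(1-\rho)/3$. It follows that $(V_\alpha(a))_{\alpha\in Q,\,a\in L}$ and
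$(\beta+\rho\mathbf1[h^Q_\alpha=a])_{\alpha\in Q,\,a\in L}$ have the same
moments of degree at most four in each atom. In particular,
\[
\E\,(V_\alpha(a)-\beta)^2(V_\alpha(a)-\beta-\rho)^2=0,
\]
and by exchangeability this holds for every atom. Since $V_\alpha$ sums to one,
almost surely $V_\alpha(a)=\beta+\rho\mathbf1[h_\alpha=a]$ for a unique
$h_\alpha\in L$. The moments of degree at most one in each atom now show that
$h$ gives every pattern its law. So $h$ is a model, a contradiction.
\end{proof}

\subsection{The first inconsistent condition}

Fix $N$ divisible enough for Lemma~\ref{lem:inconsistent} and for the finitely
many tables constructed in the next proof. Impose the conditions
\eqref{eq:hybrid} one at a time, pattern by pattern and in increasing order of
$j$. By (W1) we start with a nonempty set of invariant global laws, and by the
lemma we end with the empty set. Let $\mathrm H(Q,j)$ be the condition that
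empties it, and let $\Poly$ be the set just before this step.

Thus $j\ge1$, and every member of $\Poly$ satisfies $\mathrm H(Q,j-1)$ and
violates $\mathrm H(Q,j)$. As a set of probability vectors on assignments of
$\W_N$, the nonempty polytope $\Poly$ is defined by nonnegativity and linear
equations with integer coefficients. Put
\[
\sigma=\mu_Q|_{S_{j-1}},\qquad D=\operatorname{supp}\sigma.
\]
For a symmetric table $\nu$ on $D\times D$ with marginals $\sigma$, write
$-t(\nu)$ for the least eigenvalue of the Markov matrix $\nu(a,b)/\sigma(a)$.
This is the minimum of $\E_\nu\,g(a)g(b)$ over unit vectors $g\in L^2(\sigma)$.

\begin{lemma}[Forced negative correlation]
\label{lem:negative}
There is a linear map $F\mapsto\nu_F$, given by taking a marginal, from $\Poly$
to symmetric tables on $D\times D$ with marginals $\sigma$, such that
$0<t(\nu_F)\le1/2$ for all $F\in\Poly$.
\end{lemma}

\begin{proof}
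Split the slots of $S_{j-1}$ into $Y=j$, $Y^*=j^*$, and the remaining slots $Z$.
Let $\kappa$ be the label law of $\mu_Q^{j-1}$, and put
$\Delta=\kappa_{YZ}-\kappa_Y\otimes\kappa_Z$. Summing $\Delta$ over either
argument gives zero. On the labels of three copies $U_i=(Y_i,Y_i^*,Z_i)$ define
\begin{equation}
\label{eq:triple}
\kappa\otimes\kappa\otimes\kappa
+\sum_{i\ne i'}\Delta(Y_i,Z_{i'})\otimes
(\text{uniform law on all other labels}).
\end{equation}
Each of $\kappa$, $\kappa_{YZ}$, and $\kappa_Y\otimes\kappa_Z$ is at least
$(1-\rho)^r$ times the uniform law. Hence $|\Delta|\le r\rho$ entrywise, and the
density of \eqref{eq:triple} against the uniform law is at least
$1-3r\rho-6r3^r\rho>0$. So \eqref{eq:triple} is a probability law. Give all
three copies the same uniform address bits, independent of the labels.

The zero marginals of $\Delta$ give the following properties.
\begin{itemize}
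\item Each $U_i$ has law $\mu_Q^{j-1}$, and all pairs $(U_i,U_{i'})$ with
$i\ne i'$ have one symmetric law $p$.
\item The four pairs formed from one of $Y_1,Y_1^*$ and one of $Y_2,Y_2^*$ have
the same law.
\item $(Y_1,Z_2)$ has law $\mu_Q^{j-1}|_{S_j}$, while $(Y_1^*,Z_2)$ has law
$\mu_Q^j$.
\end{itemize}
Set $\nu_F=F[p]$. It is symmetric by (W3) and has marginals $\sigma$ by
$\mathrm H(Q,j-1)$. It is the common pair marginal of a random triple
$(a_1,a_2,a_3)$. Expanding $\E(g(a_1)+g(a_2)+g(a_3))^2\ge0$ gives
$t(\nu_F)\le1/2$.

Finally take $g(y,y^*,z)=A(y)-A(y^*)+\xi B(z)$. The terms of
$\E_{\nu_F}g(a)g(b)$ without $\xi$ cancel by the second property. By the third
property and $\mathrm H(Q,j-1)$, what remains is
\[
2\xi\Bigl(\E_{\mu_Q|_{S_j}}A(y)B(z)-\E_{F[\mu_Q^j]}A(y)B(z)\Bigr)+O(\xi^2).
\]
Since $\mathrm H(Q,j)$ fails, the bracket is nonzero for some indicator
functions $A,B$. A small $\xi$ of suitable sign makes the expression negative.
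\end{proof}

Let $X_n$ be the multislice of words in $D^n$ of type $\sigma$. Such a word is a
tuple of variables of $\W_n$. By (W2), every homomorphism $f$ of $\W_n$ induces
a map $f:X_n\to D$.

\begin{lemma}[Closure under composition]
\label{lem:closure}
Let $q\in\Poly$ with $nq$ integral, and let $f$ be any global law of $\W_n$.
Independently of $f$, choose $(x,x')\in X_n^2$ uniformly among pairs of type
$\nu_q$. Then $(f(x),f(x'))$ has law $\nu_F$ for some $F\in\Poly$.
\end{lemma}

\begin{proof}
List $n$ assignments of $\W_N$, with multiplicities $nq$, in uniformly random
order. Each variable $v$ of $\W_N$ receives a word $w_v$ of length $n$, and a
tuple of type $p'$ receives words of type $q[p']$. Thus $v\mapsto w_v$ sends
constraints to constraints, and $F(v)=f(w_v)$ is a global law of $\W_N$. It is
invariant because $q$ is. If $q$ satisfies $\mathrm H(Q',i)$, then tuples of
type $\mu_{Q'}^i$ receive words of type $\mu_{Q'}|_{S_i}$, so $F$ satisfies
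$\mathrm H(Q',i)$ by (W2). Hence $F\in\Poly$. A tuple of type $p$ receives a
uniformly random pair of type $\nu_q$, which proves the claim.
\end{proof}

\section{Constant-gap hardness from the negative eigenvalue}
\label{sec:hardness}

\subsection{An almost extremal rational table}

Choose $q_*\in\Poly$ minimizing $t(\nu_{q_*})$, and write $\nu=\nu_{q_*}$ and
$t=t(\nu)\in(0,1/2]$. The minimizer may be irrational. The reduction will
detect an event of probability of order $1/n$, so we need an approximation with
denominator $n$ and error $o(1/n)$.

Dirichlet's simultaneous approximation theorem provides an infinite sequence of
integers $n$, and vectors $q_n$ with $nq_n$ integral, such that
$n\|q_n-q_*\|_\infty\to0$. From now on $n$ is large and belongs to this
sequence. Then $q_n$ is nonnegative and has the same support as $q_*$. For each
defining equation of $\Poly$, the error at $q_n$ multiplied by $n$ is an integer
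tending to zero. Hence $q_n\in\Poly$. The table $\nu_n=\nu_{q_n}$ has the same
support and marginals as $\nu$, and eigenvalue perturbation gives
\begin{equation}
\label{eq:dirichlet}
t_n:=t(\nu_n)=t+o(1/n).
\end{equation}

The support graph of $\nu$ partitions $D$ into \emph{components}. Two words of
$X_n$ are in the same \emph{class} if at each position their letters lie in the
same component. Let $\mathcal A_n$ consist of the functions on $X_n$ that have
the additive form $\sum_i g_i(x_i)$ on each class separately. Let $T_nh(x)$ be
the average of $h(x')$ over all $x'$ such that $(x,x')$ has type $\nu_n$. This
operator is self-adjoint for the uniform probability measure on $X_n$, and it
acts on each class separately.

\begin{lemma}[Spectral gap above the additive functions]
\label{lem:spectral}
There is $c>0$ such that, for all large $n$ and all $h:X_n\to\mathbb R$,
\[
\langle h,T_nh\rangle+t_n\|h\|^2\ge c\,\dist(h,\mathcal A_n)^2.
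\]
\end{lemma}

\begin{proof}
It suffices to work on one class. Let $G$ be the group of position permutations
preserving it; $G$ commutes with $T_n$. On functions of one position, $T_n$ acts
by the Markov matrix of $\nu_n$. So the additive functions form an invariant
subspace with eigenvalues at least $-t_n$.

Let $T$ be the Markov matrix of $\nu$, and let $\theta$ be the largest modulus
of an eigenvalue of $T$ other than $1$. Since $0<t<1$, we have $0<\theta<1$. We
show that every eigenvalue $\lambda$ of $T_n$ on the orthogonal complement of
the additive functions is at least $-\theta t-o(1)$. The lemma then follows with
$c=(1-\theta)t/2$.

A step of $T_n$ samples without replacement among the positions holding each
letter. On any bounded set of positions it therefore induces a Markov chain,
which converges to independent copies of $T$. As $-1$ is not an eigenvalue of
$T$, some power $T^\ell$ is positive on each component. Two independent walks
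started in one component thus agree at time $\ell$ with probability at least
some $\omega>0$. Fix $k$ with $(1-\omega)^k<(\theta t)^\ell$.

Take a nonzero $\lambda$-eigenfunction orthogonal to the additive functions.
Apply operators $1-\tau$, for pairwise disjoint transpositions $\tau\in G$, as
long as some choice keeps the result nonzero, and stop after at most $k$ steps.
The result $h'$ is again such an eigenfunction, and it changes sign under each
chosen transposition.

Suppose that $k$ transpositions were chosen. Then $h'$ vanishes on every word
having equal letters at the two positions of one of them. Consequently
\[
|\lambda|^\ell\|h'\|_\infty=\|T_n^\ell h'\|_\infty
\le\bigl((1-\omega)^k+o(1)\bigr)\|h'\|_\infty,
\]
and $|\lambda|\le\theta t$ for large $n$.

Otherwise let $J$ be the set of fewer than $2k$ positions used. The function
$h'$ is invariant under all transpositions in $G$ that avoid $J$, so it depends
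only on $x_J$. It is not additive. Hence $\lambda$ is an eigenvalue of the
induced chain on the space of functions of $x_J$ modulo additive functions. In
the limit, the eigenvalues on this quotient are products of eigenvalues of $T$
with at least two factors different from $1$. Such a product is at least
$-\theta t$. Up to relabelling there are only finitely many of these spaces, so
continuity of eigenvalues completes the proof.
\end{proof}

\begin{lemma}[One test function]
\label{lem:test}
There are $g:D\to\mathbb R$ and $c_1>0$ such that, uniformly over global laws
$f$ of $\W_n$, the random function $h=g\circ f$ satisfies
\[
\E\dist(h,\mathcal A_n)^2=o(1/n),
\qquad
\Pr[h(x)\ne h(x')]\ge c_1,
\]
where $(x,x')$ is an independent uniform pair of type $\nu_n$.
\end{lemma}

\begin{proof}
Apply the minimax theorem to $\Poly$ and the convex hull of the matrices
$g\otimes g$ with $\|g\|_\sigma=1$. It gives nonzero functions $g_1,g_2,\ldots$,
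finite in number, with
\[
\sum_l\|g_l\|_\sigma^2=1,
\qquad
\sum_l\E_{\nu_F}g_l(a)g_l(b)\le-t\quad\text{for all }F\in\Poly.
\]
Put $h_l=g_l\circ f$. By (W2), $\E\|h_l\|^2=\|g_l\|_\sigma^2$, so
Lemma~\ref{lem:closure} and \eqref{eq:dirichlet} yield
\[
\sum_l\E\bigl(\langle h_l,T_nh_l\rangle+t_n\|h_l\|^2\bigr)\le t_n-t=o(1/n).
\]
Every summand is nonnegative by Lemma~\ref{lem:spectral}. Take $g=g_1$. The
first claim follows from the same lemma. Moreover
$\E\langle h,T_nh\rangle\le o(1)-t_n\|g\|_\sigma^2<0$ for large $n$. Thus
$\E(h(x)-h(x'))^2\ge2\|g\|_\sigma^2$, and we may take
$c_1=\|g\|_\sigma^2/(2\|g\|_\infty^2)$.
\end{proof}

\subsection{Boolean cubes inside the multislice}

Fix an integer $C\ge1$. A \emph{frame} $\phi$ consists of distinct letters $a,b$
from one component and distinct positions
$i_1,\ldots,i_C,i'_1,\ldots,i'_C$. A \emph{background} $y$ fills the other
positions with the letters of a word in $X_n$, less $C$ copies each of $a$ and
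$b$. For $z\in\{0,1\}^C$, let $x^\phi(y,z)\in X_n$ extend $y$ by placing $(a,b)$
at $(i_l,i'_l)$ when $z_l=0$, and $(b,a)$ when $z_l=1$. A homomorphism $f$ of
$\W_n$ defines the \emph{cube function}
\[
H(z)=g\bigl(f(x^\phi(y,z))\bigr).
\]
It takes at most $|D|$ values, whatever the value of $C$.

\begin{lemma}[Cube lemma]
\label{lem:cube}
For every $C$ there are $n$, $\eta>0$, and $\delta\in(0,1)$ with the following
property. For every $\delta$-law of $\W_n$, with the background chosen uniformly
and independently,
\begin{enumerate}[label=(\alph*)]
\item some frame has $\Pr[H(\mathbf0)\ne H(\mathbf1)]>2\eta$;
\item every frame has $\Pr[H\text{ is not affine over }\mathbb R]<\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider global laws, and put $\eta=c_1/(5n)$.

Call the passage from $x^\phi(y,\mathbf0)$ to $x^\phi(y,\mathbf1)$ a
\emph{swap}. Exchanging one $a$ at position $i$ with one $b$ at position $i'$
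takes two swaps. Indeed, choose a set $I$ of $C-1$ other positions holding $a$
and a set $I'$ of $C$ other positions holding $b$. Swap $I\cup\{i\}$ with $I'$,
and then swap $I\cup\{i'\}$ with $I'$. Two words forming a pair of type $\nu_n$
lie in one class, so a path of at most $2n$ swaps joins them.

Fix one such path and apply a uniformly random permutation of all positions.
The endpoints become a uniform pair of type $\nu_n$. Each step becomes a swap
with fixed letters, uniform positions, and uniform background. By
Lemma~\ref{lem:test} and the union bound, some frame has
$\Pr[H(\mathbf0)\ne H(\mathbf1)]\ge c_1/(2n)>2\eta$.

A function on the cube is affine exactly when its second differences in
distinct coordinates vanish. The words $x^\phi(y,z)$, for fixed $\phi$ and $y$,
lie in one class. Hence these second differences vanish for members of
$\mathcal A_n$. A nonzero second difference of $H$ has modulus at least a
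positive constant depending only on $g$. For fixed $z$, the word $x^\phi(y,z)$
is uniform on a subset of $X_n$ of density $(\sigma(a)\sigma(b))^C+o(1)$.
Subtract from $h=g\circ f$ its projection onto $\mathcal A_n$, and apply
Markov's inequality to the squared second differences. This gives
\[
\Pr[H\text{ is not affine}]
\le O_C\bigl(\E\dist(h,\mathcal A_n)^2\bigr)=o(1/n).
\]
So (b) holds for large $n$. Fix such an $n$.

Conditions (a) and (b) define an open set of distributions on the finitely many
homomorphisms of $\W_n$. The $\delta$-laws form compact sets which decrease, as
$\delta\to0$, to the set of global laws. For some $\delta>0$ they therefore all
lie in that open set.
\end{proof}

\subsection{The reduction}

A \emph{projection game} is a bipartite graph without isolated vertices, with a
map $p_{uv}:[C]\to[C']$ on each edge. A labelling $\psi$ gives left vertices
labels in $[C]$ and right vertices labels in $[C']$. It satisfies $uv$ when
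$p_{uv}(\psi(u))=\psi(v)$.

\begin{proposition}[Hardness source \cite{Petrank,Raz}]
\label{prop:game}
For every $\varepsilon>0$ there are $C,C'$ for which it is NP-hard to
distinguish the following two cases.
\begin{itemize}
\item[] \textsc{Yes}: some random labelling satisfies every edge and makes each
left label uniform on $[C]$.
\item[] \textsc{No}: every labelling satisfies less than an $\varepsilon$
fraction of the edges.
\end{itemize}
\end{proposition}

\begin{proof}
By \cite{Petrank}, it is NP-hard to distinguish three-colourable graphs from
graphs in which every three-colouring leaves a fixed positive fraction of the
edges monochromatic. Consider the game which labels an edge by one of the six
pairs of distinct colours and compares it with the colour of an endpoint. By
\cite{Raz}, its $k$-fold repetition has value below $\varepsilon$ in the second
case, for a suitable constant $k$. In the first case, apply independent uniform
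colour permutations to a proper colouring in the $k$ coordinates. Each left
label is then uniform on $C=6^k$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(ii)]
Take $\varepsilon=1/(2|D|)$, then $C,C'$ from Proposition~\ref{prop:game}, and
then $n,\eta,\delta$ from Lemma~\ref{lem:cube}. All these are constants.

Given a game, take a base copy of $\W_n$ and a further copy $\W_n^{\phi,u}$ for
every frame $\phi$ and every left vertex $u$. For every background $y$ of
$\phi$, identify the following tuples of variables coordinate by coordinate.
\begin{enumerate}[label=(\arabic*)]
\item For $z\in\{\mathbf0,\mathbf1\}$, identify $x^\phi(y,z)$ in
$\W_n^{\phi,u}$ with $x^\phi(y,z)$ in the base.
\item For edges $uv,u'v$ and $z\in\{0,1\}^{C'}$, identify
$x^\phi(y,z\circ p_{uv})$ in $\W_n^{\phi,u}$ with $x^\phi(y,z\circ p_{u'v})$ in
$\W_n^{\phi,u'}$.
\end{enumerate}
The resulting instance $\X$ is computable in polynomial time.

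In the \textsc{Yes} case, sample the labelling $\psi$ and an independent uniform
position $i\in[n]$. Evaluate the words of the base at $i$. Evaluate those of
$\W_n^{\phi,u}$ at $i_{\psi(u)}$ if $i\in\{i_1,\ldots,i_C\}$, at $i'_{\psi(u)}$
if $i\in\{i'_1,\ldots,i'_C\}$, and at $i$ otherwise. The words in (1) are
constant on each of these two sets of positions, so (1) is respected. The
identifications (2) are respected because
$p_{uv}(\psi(u))=\psi(v)=p_{u'v}(\psi(u'))$. Every copy is evaluated at a
uniform position. By (W1) we have a global law, so $\NCF(e_{\X})=1$.

Conversely, suppose that $\NCF(e_{\X})\ge1-\delta$. A $\delta$-law of $\X$
induces a $\delta$-law on each copy. Choose $\phi$ by applying
Lemma~\ref{lem:cube}(a) to the base, and draw one uniform background $y$. Let
$H_u$ be the cube function of $\W_n^{\phi,u}$ for this frame and background.
Call an edge $uv$ \emph{bad} if $H_u$ is not affine. The expected fraction of
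bad edges is less than $\eta$, while the base has
$H(\mathbf0)\ne H(\mathbf1)$ with probability greater than $2\eta$. So there is
an outcome in which the base has this property and fewer than half of the edges
are bad. Fix it. By (1), $H_u(\mathbf0)\ne H_u(\mathbf1)$ for every $u$.

By (2), the function $H_v(z)=H_u(z\circ p_{uv})$ does not depend on the
neighbour $u$ of $v$. If $uv$ is not bad, then $H_v$ is affine and nonconstant.
Label each such $v$ by a coordinate with nonzero coefficient in $H_v$. That
coefficient is a sum of coefficients of $H_u$ over a fibre of $p_{uv}$, so one
coefficient in this fibre is nonzero.

An affine function with $k$ nonzero coefficients takes at least $k+1$ values on
the cube, as one sees by moving from a minimizer to a maximizer one coordinate
at a time. Thus an affine $H_u$ has fewer than $|D|$ nonzero coefficients. Label
$u$ by one of the corresponding coordinates, chosen uniformly. Each edge that
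is not bad is satisfied with probability at least $1/|D|$. Some labelling
therefore satisfies at least an $\varepsilon$ fraction of the edges, and we are
not in the \textsc{No} case.
\end{proof}

\section{Prescribing the tractable region}
\label{sec:regions}

A closed set $K\subseteq\mathbb R^d$ is \emph{effectively closed} if a program
enumerates rational open boxes whose union is its complement. Summing the gated
three-colouring table of \cite{Katende} over its gate variables leaves
\[
\gamma_\vartheta=\vartheta\,\mathrm{Unif}(L^2)
+(1-\vartheta)\,\mathrm{Unif}\{(a,b):a\ne b\}.
\]
This is the unique law on $L^2$ that is invariant under simultaneous colour
permutations and gives equal colours probability $\vartheta/3$. All dependence
on the parameters will enter through this table.

\begin{proposition}[Encoding a convex set]
\label{prop:encoding}
From a program for an effectively closed convex set $K\subseteq[0,1]^d$ one can
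compute specifications $\Spec_\vartheta$, for rational $\vartheta\in[0,1]^d$,
such that $\Spec_\vartheta$ has a model if and only if $\vartheta\in K$. All
symbols have arity at most four. Apart from $d$ patterns with laws
$\gamma_{\vartheta_1},\ldots,\gamma_{\vartheta_d}$, nothing depends on
$\vartheta$.
\end{proposition}

\begin{proof}
\emph{Tiles.}
For a sequence $b=(b_n)_{n\ge1}$ in $\{0,1\}^d$, put
$\val(b)=3\sum_n2^{-n}b_n$. Consider a Turing machine which has $b$ on a
read-only track and searches for a prefix that confines $\val(b)$ to one of the
enumerated boxes. It runs forever exactly when $\val(b)\in K$.

We use the standard encoding of space--time diagrams by tiles, with no tile for
the halting state (see \cite{Hanf}). It gives a finite tile set with horizontal
and vertical matching rules, subsets of tiles allowed in the first row and in
the first column, and a \emph{mark} in $\{0,1\}^d$ on each tile. In every tiling
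of $\N^2$ the marks are constant along columns. The sequences of column marks
that occur are exactly those with $\val(b)\in K$.

A \emph{record} is a bit string listing a tile, a matching right neighbour, a
matching upper neighbour, the mark of the tile, and two bits saying whether the
tile is allowed in the first row and in the first column. The reduction from
satisfiability to three-colouring \cite{GJS} gives a graph $J$ with a triangle
$o_0,o_1,o_2$ and further terminal vertices with the following property. The
proper colourings in which each $o_a$ has colour $a$ restrict on the terminals
to precisely the records.

\emph{Patterns.}
Let $\Lambda_1,\Lambda_2,\ldots$ be independent, with
$\Pr[\Lambda_i=n]=2^{-n}$. The three \emph{geometric} symbols have the intended
values
\[
\fst(i)=\mathbf1[\Lambda_i=1],\quad
\sme(i,j)=\mathbf1[\Lambda_j=\Lambda_i],\quad
\nxt(i,j)=\mathbf1[\Lambda_j=\Lambda_i+1].
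\]
Let $Q_0$ list all geometric atoms over $[4]$, with this law. The values depend
only on the weak ordering of the four levels, on whether the least is one, and
on which gaps equal one. Summing geometric series shows that the law is
rational.

Add a binary symbol $c_v$ for every vertex $v$ of $J$. Besides $Q_0$, use the
following patterns.
\begin{enumerate}[label=(\alph*)]
\item For each edge $vv'$ of $J$, the pair $(c_v(1,2),c_{v'}(1,2))$ has law
$\gamma_0$.
\item If $v$ carries the $l$th mark bit, the pair $(c_v(1,2),c_{o_1}(1,2))$ has
law $\gamma_{\vartheta_l}$.
\item For each guard and each pair $(v,v')$ in the table below, add a new
symbol $w$ of arity four and two patterns. One consists of $Q_0$,
$w(1,2,3,4)$, and $c_v(1,2)$. The other consists of $Q_0$, $w(1,2,3,4)$, and
$c_{v'}(3,4)$. In both, the colour is uniform and independent of the geometric
atoms; $w$ equals the colour if the guard holds and equals $0$ otherwise.
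\end{enumerate}
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Guard & Pairs $(v,v')$\\
\midrule
always true & $(o_a,o_a)$ for $a\in L$\\
$\sme(1,3)\wedge\sme(2,4)$ & $(v,v)$ for every vertex $v$\\
$\nxt(1,3)\wedge\sme(2,4)$ & (a bit of the right neighbour, the same bit of the tile)\\
$\sme(1,3)\wedge\nxt(2,4)$ & (a bit of the upper neighbour, the same bit of the tile)\\
$\fst(2)$ & (the first-row bit, $o_1$)\\
$\fst(1)$ & (the first-column bit, $o_1$)\\
\bottomrule
\end{tabular}
\end{center}
Every symbol has a single marginal, so this is a specification. In any model,
the two patterns in (c) force $c_v(1,2)=c_{v'}(3,4)$ whenever the guard holds.

\emph{From a point of $K$ to a model.}
Let $\vartheta\in K$. Choose $b$ with $\val(b)=\vartheta$, a tiling with column
marks $b$, and for each cell a colouring of $J$ encoding its record. Sample the
levels and, independently, one uniform permutation of $L$. Let $c_v(i,j)$ be the
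permuted colour of $v$ in column $\Lambda_i$ and row $\Lambda_j$, and define the
symbols $w$ as in (c). This array is exchangeable. Each colour is uniform and
independent of the levels, and the guarded equalities hold, which gives (c).
The pairs in (a) and (b) have permutation-invariant laws. Their probabilities of
equality are $0$ and $\sum_n2^{-n}b_{n,l}=\vartheta_l/3$, as required.

\emph{From a model to a point of $K$.}
In a model, almost surely no tuple of distinct points displays a configuration
to which a pattern gives probability zero. Hence $\sme$, made reflexive, is an
equivalence relation. The points satisfying $\fst$ form a class, if there are
any. The $\nxt$-successors of a point form a class, if there are any, and they
depend only on the class of that point.

By the strong law for exchangeable sequences, the natural densities
$\zeta$, $A_i$, and $B_i$ of the sets $\{j:\fst(j)\}$, $\{j:\sme(i,j)\}$, and
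$\{j:\nxt(i,j)\}$ exist almost surely. The expectations $\E(\zeta-1/2)^2$ and
$\E(A_i-2B_i)^2$ are determined by the geometric law on three points. They
vanish for the intended values and hence in the model. Starting from $\fst$ and
taking successors, we obtain classes $I_1,I_2,\ldots$ such that $I_n$ has
density $2^{-n}$.

By (a), every pair of distinct points carries a proper colouring of $J$. On
$I_n\times I_m$ this colouring is constant: the second guard compares any two
pairs with a third one disjoint from both. The first guard gives all these
colourings the same colours on the triangle. Reading records relative to those
colours, the remaining guards say that they describe a tiling. Its random
sequence $b$ of column marks therefore satisfies $\val(b)\in K$.

The densities of the classes $I_n$ sum to one. So the pairs $(i,j)$ at which the
$l$th mark terminal has the colour of $o_1$ have density $\val(b)_l/3$. By
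exchangeability, bounded convergence, and (b), the expectation of this density
is $\vartheta_l/3$. Thus $\vartheta=\E\val(b)$, which lies in $K$ because $K$ is
compact and convex.
\end{proof}

\begin{theorem}[Every effectively closed convex region occurs]
\label{thm:main}
From a program for an effectively closed convex set $K\subseteq[0,1]^d$ one can
compute a family of templates $\Gamma_\vartheta$, for rational
$\vartheta\in[0,1]^d$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The relational structure and the sort marginals do not depend on
$\vartheta$. Every sort has at most $48$ elements, and every instance is
satisfiable.
\item Only $d$ tables vary, and they are affine functions of $\vartheta$ with
rational coefficients.
\item If $\vartheta\in K$, then $\NC(\Gamma_\vartheta)$ is in $\mathsf P$.
\item If $\vartheta\notin K$, then $\NC(\Gamma_\vartheta)$ is NP-complete, and
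for some $\delta(\vartheta)>0$ it is NP-hard to distinguish $\NCF=1$ from
$\NCF<1-\delta(\vartheta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Gamma_\vartheta=\Gamma(\Spec_\vartheta)$. In
Definition~\ref{def:template}, the noise rate and the supports depend only on
the lists of atoms, and each table is linear in the law of its pattern. The
marginals of $\gamma_{\vartheta_l}$ are uniform, and the sorts have size at most
$2^4\cdot3$. This gives (i) and (ii). Parts (iii) and (iv) follow from
Proposition~\ref{prop:encoding} and Theorem~\ref{thm:transfer}.
\end{proof}

A real number is \emph{left-c.e.} if it is the limit of a computable increasing
sequence of rationals. Chaitin's halting probability $\Omega\in(0,1)$ is
left-c.e.\ and is not computable \cite{Chaitin}.

\begin{corollary}[Uncomputable thresholds]
\label{cor:threshold}
For every left-c.e.\ $\alpha\in(0,1)$, in particular for $\alpha=\Omega$, there
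are two rational balanced realizations $\mu^0,\mu^1$ of one finite many-sorted
structure, differing in one table, with the following property. For fixed
rational $\vartheta\in[0,1]$, deciding $\CF=0$ over
$\vartheta\mu^1+(1-\vartheta)\mu^0$ is
\[
\boxed{\text{NP-complete if }\vartheta<\alpha,
\qquad\text{in }\mathsf P\text{ if }\vartheta\ge\alpha.}
\]
\end{corollary}

\begin{proof}
The interval $K=[\alpha,1]$ is effectively closed. Apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Undecidable tractability]
\label{cor:undecidable}
If $\mathsf P\ne\mathsf{NP}$, no algorithm decides from a template $\Gamma$
whether $\NC(\Gamma)$ is in $\mathsf P$, or whether it is NP-complete. This
remains true with the relational structure, the sort marginals, and all tables
but one fixed.
\end{corollary}

\begin{proof}
Applied to Corollary~\ref{cor:threshold}, either algorithm would compare any
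rational in $[0,1]$ with $\Omega$. Bisection would then compute $\Omega$.
\end{proof}

\begin{remark}[Sharpness within the construction]
Let the laws of a specification depend affinely on $\vartheta\in[0,1]^d$, with
rational coefficients. For each large $M$, the real parameters admitting an
exchangeable array over $[M]$ with these laws form a computable rational
polytope. By compactness, the parameters admitting a model form the
intersection of these polytopes. That set is convex and effectively closed, so
Theorem~\ref{thm:main} exhausts the regions obtainable from affine families of
specifications.
\end{remark}

\begin{remark}[The gap closes at the threshold]
In Corollary~\ref{cor:threshold}, let $\vartheta<\alpha$. A separated instance
has a global law at every rational $\vartheta'\in[\alpha,1]$. The table entries
are bounded below on their fixed supports, so rescaling this law gives
$\NCF\ge1-O(\alpha-\vartheta)$ at weight $\vartheta$. Every instance with
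$\NCF=1$ is separated. Unless $\mathsf P=\mathsf{NP}$, the hardness gap must
therefore satisfy $\delta(\vartheta)=O(\alpha-\vartheta)$.
\end{remark}

\section{Scope, open problems, and conclusion}

The templates constructed here have many sorts and large arities. Neither
endpoint in Corollary~\ref{cor:threshold} is the product baseline of
\cite{Katende}, because both retain the address equalities. The algorithm on
the easy side decides $\CF=0$ and does not evaluate $\CF$ on the remaining
instances. The results therefore leave open the classification requested in
\cite[Open Problem~9.2]{Katende}, which concerns the full packing program for
point-transitive templates.

\begin{openproblem}[Exact evaluation]
Assuming $\mathsf P\ne\mathsf{NP}$, is it decidable whether a template admits
polynomial-time exact evaluation of $\NCF$?
\end{openproblem}

\begin{openproblem}[An ineffective dichotomy]
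Is $\NC(\Gamma)$ in $\mathsf P$ or NP-complete for every template $\Gamma$?
Theorem~\ref{thm:transfer} proves this for the templates $\Gamma(\Spec)$.
\end{openproblem}

A recorded branch makes the mixing weight irrelevant to the test $\CF=0$. Once
the branch is hidden, the weight alone can decide between a connectivity
problem and an NP-complete one, and the dividing weight need not be computable.

\end{document}
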